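# Unconditional Cubic Lower Bounds for Convex Projective Syntactic Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Schluter (2019) stated a cubic time lower bound for projective maximum spanning tree decoding, assuming the Exponential Time Hypothesis. We prove cubic lower bounds that need no hypothesis, for exact decoders that are convex programs. Suppose the sentence has $N$ words and each constraint is an arbitrary convex condition on at most $d\le N^2$ linear forms. Then $\Theta(N^3/d^{3/2})$ constraints are necessary and sufficient, already for arc weights between 1 and 2. Hence Eisner's algorithm has optimal size, up to a constant factor, among linear programs, $(\max,+)$ dynamic programs, and input-convex networks with activations of bounded arity. We give analogous lower bounds for noncrossing DAGs and digraphs, higher-order ancestor models, and approximate linear programs. Some restriction on the decoder is necessary: for polynomially bounded integer weights, recent min-plus algorithms yield decoding in $O(N^{2.9964})$ time.

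## 1 Introduction

Graph-based dependency parsers score the possible arcs of a sentence and then search for the best tree. For projective trees, Eisner's (1996) algorithm does so in $O(N^3)$ steps. This paper asks whether a different formulation of the search could be substantially smaller.

We show that no convex formulation can be. The result covers dynamic programs built from maxima and sums, linear and semidefinite programs, and neural networks that are convex by construction.

**The context.** The main theorem of Schluter (2019) states that, under the Exponential Time Hypothesis (ETH), projective maximum spanning tree (MST) decoding has no $O(N^{3-\epsilon})$ time algorithm. Her instances use arcs of weight 1 and 2. She extends the statement to DAGs and digraphs, and simulates Eisner's algorithm by a recurrent neural network (RNN) with $O(N^2)$ hidden units and $O(N)$ steps.

That theorem cannot be strengthened as it stands. Its proof derives an $O(n^{3k-k\epsilon})$ time algorithm for $3k$-Clique and treats this bound as $n^{o(k)}$, which it is not for fixed $\epsilon<3$. Moreover, the sub-cubic min-plus product of Alman and Vassilevska Williams (2026) makes its conclusion false for polynomially bounded integer weights (Section 7). We therefore remove the hypothesis and specify a class of decoders for which the cubic bound is true.

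**Our contributions.**

1. We prove unconditionally that exact convex decoders for projective MST need $\Theta(N^3/d^{3/2})$ constraints of width at most $d$, for every $1\le d\le N^2$ (Theorem 1). Even for linear programs, where $d=1$, we know of no earlier super-quadratic bound for this problem. The lower bound extends to noncrossing DAGs and digraphs. It rises to order $N^{h+2}$ when chains of $h$ arcs are scored, for fixed $h$.
2. We show that a linear relaxation approximating the minimum cost of a projective tree within a factor $\alpha$ needs $\Omega(N^3/\alpha^2)-1$ inequalities (Theorem 2).
3. We show that an exact input-convex RNN needs the product of its hidden dimension and its number of steps to be $\Omega(N^3)$ (Theorem 3).

Theorem 4 records the sub-cubic algorithm, which is an application of known methods.

## 2 Preliminaries

**Projective decoding.** A sentence has positions $0,\dots,N$, where $0$ is the root. A spanning tree directed away from $0$ is *projective* if, for each arc $u\to v$, every word strictly between $u$ and $v$ descends from $u$. We use two standard consequences.

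- **(P1)** If $u\to v$ is an arc, no ancestor of $u$ lies strictly between $u$ and $v$.
- **(P2)** No two arcs cross, that is, have strictly interleaved endpoints.

In general, a decoding problem consists of a finite set $E$ of *parts* and a family of *structures* $T\subseteq E$. For weights $s\in\mathbb R^E$, let $s(T)=\sum_{e\in T}s(e)$ and $\mathrm{opt}(s)=\max_T s(T)$. In first-order projective MST decoding, the parts are the $N^2$ possible arcs and the structures are the projective trees. Our lower bounds hold unchanged if the root must have exactly one child.

**Eisner's algorithm.** Set $C^\to[i,i]=C^\leftarrow[i,i]=0$, and give arcs entering $0$ a dummy weight of zero. For $i<j$,

$$
\begin{aligned}
I^\to[i,j]&=s(i\to j)+\max_{i\le k<j}\big(C^\to[i,k]+C^\leftarrow[k+1,j]\big),\\
I^\leftarrow[i,j]&=s(j\to i)+\max_{i\le k<j}\big(C^\to[i,k]+C^\leftarrow[k+1,j]\big),\\
C^\to[i,j]&=\max_{i<k\le j}\big(I^\to[i,k]+C^\to[k,j]\big),\\
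C^\leftarrow[i,j]&=\max_{i\le k<j}\big(C^\leftarrow[i,k]+I^\leftarrow[k,j]\big).
\end{aligned}\tag{1}
$$

Then $\mathrm{opt}(s)=C^\to[0,N]$.

**Convex systems.** A *convex system* has any finite number of real variables $z$, any number of linear equations, and finitely many *constraints*. A constraint of *width* $d\ge1$ has one of two forms:

- (i) $L(z)\in K$, where $L$ is an affine map into $\mathbb R^d$ and $K\subseteq\mathbb R^d$ is any convex set;
- (ii) $L(z)\succeq0$, where $L$ is an affine map into the symmetric $d\times d$ matrices.

The *size* of a system with widths $d_1,\dots,d_m$ is $\sum_\ell d_\ell^{3/2}$. Thus the size of a linear program is its number of inequalities. Coefficients may be arbitrary reals, and $L$ may involve every variable. We write $Q$ for both the system and its solution set.

**Convex decoders.** Let $\mathcal W$ be a finite set of weights. A *convex decoder over $\mathcal W$* is either of the following.

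- A *primal decoder* is a convex system $Q$ with an affine map $\pi$ into $\mathbb R^E$. The set $\pi(Q)$ contains the incidence vector of every structure, and $\sup_{z\in Q}s\cdot\pi(z)=\mathrm{opt}(s)$ for every $s\in\mathcal W^E$.
- A *dual decoder* is a convex system $Q$ in variables $(s,t,y)$ such that $\min\{t:(s,t,y)\in Q\text{ for some }y\}=\mathrm{opt}(s)$ for every real $s\in[\min\mathcal W,\max\mathcal W]^E$.

Primal decoders model relaxations. Dual decoders model dynamic programs and networks, as Section 6 explains. The system may depend arbitrarily on $N$, but it is fixed before the weights are given.

## 3 Related Work

**Decoding by convex programs and networks.** Martins et al. (2009) use linear relaxations for dependency parsing. Martin et al. (1990) turn dynamic programs into linear programs, and our upper bound is a blocked form of their construction. Input-convex networks are due to Amos et al. (2017). Hertrich and Loho (2024) bound the size of such networks with maxout units through linear programs, and Section 6 follows their translation.

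**Related computational hardness results.** Lee (2002) and Abboud et al. (2015) give conditional lower bounds for context-free parsing. Jerrum and Snir (1982) prove unconditional bounds for semiring circuits. Testing cliques against random colourings, as we do, comes from monotone circuit complexity (Razborov, 1985; Alon and Boppana, 1987), where it gives a nearly cubic bound for triangle detection. These circuit bounds do not apply to linear programs.

Yannakakis (1991) initiated lower bounds for linear programs through slack matrices, and Gouveia et al. (2013) extended the framework to cones. Fawzi and Parrilo (2013), Averkov (2019) and Saunderson (2020) study products of small cones. Our Lemma 1.2 is a version of the facial arguments in the last two papers. A recent preprint (arXiv:2612.14834) gives a near-cubic bound for linear formulations of the spanning tree polytope, where trees have no projectivity constraint.

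Two further ideas enter our proof. The one-dimensional case of Lemma 1.3 is a variant of the sampling lemma of Karger et al. (1995). The exponent $3/2$ comes from the inequality of Loomis and Whitney (1949), as it does in communication bounds for matrix multiplication (Irony et al., 2004).

## 4 Lower Bounds for Exact Projective Dependency Decoding

**Theorem 1.** *Every convex decoder over $\{1,2\}$ for first-order projective MST decoding on $N$ words has size $\Omega(N^3)$. For $1\le d\le N^2$, the least number of constraints in such a decoder with all widths at most $d$ is $\Theta(N^3/d^{3/2})$. Both statements hold for primal and for dual decoders, with absolute constants.*

In particular, linear decoders need $\Theta(N^3)$ inequalities. Semidefinite decoders with blocks of orders $d_\ell$ need $\sum d_\ell=\Omega(N^2)$ and $\sum d_\ell^2=\Omega(N^3)$, whatever the block structure.

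**Notation.** Let $[n]=\{1,\dots,n\}$. For a random variable $P$, let $\|P\|_p=(\mathbb E|P|^p)^{1/p}$.

Fix $r\ge3$. A *colouring* $x$ consists of $r$ maps $x_1,\dots,x_r:[n]\to\{-1,+1\}$. A tuple $\tau\in[n]^r$ is *pure* under $x$ if

$$x_1(\tau_1)=x_2(\tau_2)=x_3(\tau_3)\quad\text{and}\quad x_u(\tau_u)=+1\ \text{ for all }u>3.$$

Exactly two colourings make every tuple pure, and we call them *trivial*. Theorem 1 uses only $r=3$, where pure means monochromatic. Larger $r$ is needed for Corollary 1.2.

*Proof (of Theorem 1).* Let $n=\lfloor(N-1)/4\rfloor\ge2$. Let $G$ be a tripartite graph whose three parts are copies of $[n]$, indexed by $i$, $j$ and $k$ respectively.

**Constructing the input word.** After the root we place

$$a_1\,\bar a_1\,a_2\,\bar a_2\cdots a_n\,\bar a_n\;H\;b_1\cdots b_n\;c_1\cdots c_n,$$

followed by at most three padding words. Both $a_i$ and $\bar a_i$ represent node $i$ of the first part. The words $b_j$ and $c_k$ represent the other two parts.

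**Idea of the proof.** We allow a set of arcs in which every projective tree must trace a triangle of $G$. A colouring defines a triangle-free graph. Under the resulting weights, the tree for a triple is optimal exactly when the triple is not monochromatic. Each monochromatic triple must then be separated from all the non-monochromatic ones by some single constraint. For a random colouring, a constraint of width $d$ separates only $O(d^{3/2})$ triples on average, while $\Omega(n^3)$ triples need separating.

**The digraph $D(G)$.** We allow the following arcs.

1. **Connectivity arcs.**
   - (a) $0\to a_i$, for all $i$.
   - (b) $a_{i+1}\to a_i$ and $a_{i+1}\to\bar a_i$, for $i<n$.
   - (c) $H\to a_i$, $H\to\bar a_i$ and $\bar a_i\to H$, for all $i$.
   - (d) An arc into each word to the right of $H$ from the word immediately before it.
2. **$G$-induced arcs.** Each of $a_i\to c_k$, $c_k\to b_j$ and $b_j\to\bar a_i$, whenever the two nodes represented are adjacent in $G$.

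**Lemma 1.1.** *For each $\tau=(i,j,k)$ there is a projective tree $T_\tau$ consisting of connectivity arcs and the path*

$$a_i\to c_k\to b_j\to\bar a_i.\tag{2}$$

*Conversely, every projective tree contained in $D(G)$ contains a path of the form (2). In particular, there is no such tree if $G$ is triangle-free.*

*Proof.* To build $T_\tau$, take (2) together with $0\to a_i$ and $\bar a_i\to H$. Attach $a_t$ and $\bar a_t$ to $a_{t+1}$ if $t<i$, and to $H$ if $t>i$. Attach all remaining words by (1d). Every word is then reachable from $a_i$, so this is a tree.

We check projectivity. Arcs leaving $0$ or $a_i$ cover only descendants of their heads. The words between $b_j$ and $c_k$ descend from $b_j$. The words between $\bar a_i$ and $b_j$ are $H$ and descendants of $H$. Every remaining arc covers only children of its head, or no word at all.

Conversely, let $T\subseteq D(G)$ be a projective tree. The head of $H$ is some $\bar a_i$. The head of $\bar a_i$ is not $H$, by acyclicity, and is not $a_{i+1}$, by (P1). So it is some $b_j$.

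A word with a dependent on its left cannot have the immediately preceding word as its head, by acyclicity and (P1). Hence the head of $b_j$ is some $c_k$, and the head of $c_k$ is some $a_t$. Applying (P1) to $b_j\to\bar a_i$ gives $t\le i$.

Suppose $t<i$, and consider the head of $a_i$. An arc from $0$ would cross $a_t\to c_k$. An arc from $H$ or $a_{i+1}$ would cross $b_j\to\bar a_i$. No other head is allowed, so $t=i$. □

The next lemma replaces convex constraints by subspaces.

**Lemma 1.2.** *Let $Q$ be a convex system with widths $d_1,\dots,d_m$, and let $Z\subseteq Q$ be finite. Let $\mathcal F$ be a set of affine functions, each nonnegative on $Q$ and zero at some point of $Z$. There are subspaces $U_\ell(z),V_\ell(f)\subseteq\mathbb R^{d_\ell+1}$ such that, for all $z\in Z$ and $f\in\mathcal F$,*

$$f(z)=0\iff U_\ell(z)\perp V_\ell(f)\ \text{ for every }\ell.$$

*Proof.* For a constraint of form (i), let $U_\ell(z)$ be the span of $(1,L_\ell(z))$. For form (ii), let it be the column space of $L_\ell(z)$, padded with a zero coordinate. Put $Z_f=\{z'\in Z:f(z')=0\}$ and

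$$V_\ell(f)=\Big(\sum_{z'\in Z_f}U_\ell(z')\Big)^{\perp}.$$

The forward implication is immediate.

For the converse, suppose $U_\ell(z)\subseteq\sum_{z'\in Z_f}U_\ell(z')$ for every $\ell$. Let $\bar z$ be the mean of $Z_f$, and let $z_\epsilon=(1+\epsilon)\bar z-\epsilon z$. This point satisfies the linear equations. We show that it satisfies every constraint when $\epsilon>0$ is small.

In form (i), we have $L_\ell(z)=\sum_{z'\in Z_f}\beta_{z'}L_\ell(z')$ with $\sum\beta_{z'}=1$. So $L_\ell(z_\epsilon)$ combines the points $L_\ell(z')$ with coefficients $(1+\epsilon)/|Z_f|-\epsilon\beta_{z'}$. These sum to one and are positive for small $\epsilon$.

In form (ii), the column space of a sum of positive semidefinite matrices is the sum of their column spaces. So the column space of $L_\ell(\bar z)$ contains that of $L_\ell(z)$. Since $L_\ell(\bar z)$ is positive definite on its column space, $L_\ell(z_\epsilon)\succeq0$ for small $\epsilon$.

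Thus $z_\epsilon\in Q$, and $0\le f(z_\epsilon)=-\epsilon f(z)$. Hence $f(z)=0$. □

We next bound how many subspaces in an array escape the span of those outside a random box. The bound does not depend on $n$.

**Lemma 1.3.** *Let $U(\tau)$, for $\tau\in[n]^q$, be subspaces of a space of dimension $d$. Let $X_1,\dots,X_q$ be independent uniformly random subsets of $[n]$. Let $P$ count the tuples $\tau$ with*

$$U(\tau)\not\subseteq\sum_{\sigma\notin X_1\times\dots\times X_q}U(\sigma).\tag{3}$$

*Then $\|P\|_2\le4^qd$.*

*Proof.* We use induction on $q$. For $q=0$ there is one tuple, which is counted only if its subspace is nonzero. So $P\le d$.

For $q\ge1$, let $\xi_i$ be the indicator of $i\notin X_1$, and define

$$S_i=\sum_{\tau:\,\tau_1=i}U(\tau),\qquad K_i=\sum_{j<i,\ \xi_j=1}S_j,\qquad e_i=\dim\big((S_i+K_i)/K_i\big).$$

Telescoping gives $\sum_i\xi_ie_i=\dim K_{n+1}\le d$. Put $R_i=e_1+\dots+e_i$ and $R=R_n$. Both $e_i$ and $R_i$ are determined by $\xi_1,\dots,\xi_{i-1}$, and so are independent of $\xi_i$. Therefore

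$$\mathbb ER^2\le2\,\mathbb E\sum_ie_iR_i=4\,\mathbb E\sum_i\xi_ie_iR_i\le4d\,\mathbb ER\le4d\,\|R\|_2 .$$

Hence $\|R\|_2\le4d$.

Now fix $X_1$, and let $P_i$ count the tuples $(i,\tau')$ that satisfy (3). The right side of (3) contains $K_i$. It also contains every $U(i,\sigma')$ with $\sigma'\notin X_2\times\dots\times X_q$. So each counted $\tau'$ satisfies (3) for the $(q-1)$-dimensional array formed by the images of $U(i,\cdot)$ in $(S_i+K_i)/K_i$.

By induction, the conditional 2-norm of $P_i$ is at most $4^{q-1}e_i$. The triangle inequality gives $\mathbb E[P^2\mid X_1]\le(4^{q-1}R)^2$. Averaging over $X_1$ finishes the proof. □

These two lemmas yield a criterion that applies to any decoding problem.

**Lemma 1.4.** *Let $r\ge3$ and $n\ge2$. Suppose a decoding problem has a structure $T_\tau$ for each $\tau\in[n]^r$, and weights $s_x\in\mathcal W^E$ for each nontrivial colouring $x$. Suppose that $T_\tau$ is optimal for $s_x$ if and only if $\tau$ is not pure under $x$. Then every convex decoder over $\mathcal W$ has size at least $n^r/(2\cdot16^r)-|E|$.*

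*Proof.* For a primal decoder, choose $z_\tau\in Q$ projecting to the incidence vector of $T_\tau$. Apply Lemma 1.2 to these points and to the functions $f_x(z)=\mathrm{opt}(s_x)-s_x\cdot\pi(z)$. Each $f_x$ is nonnegative on $Q$. It vanishes at some $z_\tau$ because $x$ is nontrivial.

For a dual decoder, first add the $|E|$ constraints $s(e)\in[\min\mathcal W,\max\mathcal W]$, each of width one. Choose points $z_x=(s_x,\mathrm{opt}(s_x),y_x)\in Q$. Apply Lemma 1.2 to these points and to the functions $f_\tau(s,t,y)=t-s(T_\tau)$. Each $f_\tau$ is nonnegative on $Q$. It vanishes at $z_x$ for any colouring $x$ under which $\tau$ is not pure.

Orthogonality is symmetric. So in both cases we obtain, after renaming, subspaces $U_\ell(\tau),V_\ell(x)\subseteq\mathbb R^{d_\ell+1}$ that are orthogonal for all $\ell$ exactly when $\tau$ is not pure under $x$. Consequently, if $x$ is nontrivial and $\tau$ is pure, then some $\ell$ satisfies

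$$U_\ell(\tau)\not\subseteq\sum_{\sigma\text{ not pure under }x}U_\ell(\sigma).\tag{4}$$

Choose $x$ uniformly among all colourings. Let $X_u=x_u^{-1}(+1)$ and $B=X_1\times\dots\times X_r$. Let $Y_\ell$ be the set of $\tau\in B$ satisfying (4). Every tuple in $B$ is pure, so the sets $Y_\ell$ cover $B$ when $x$ is nontrivial. One of the two trivial colourings has $B=\emptyset$. Hence

$$\sum_\ell\mathbb E|Y_\ell|\ge n^r(2^{-r}-2^{-rn})\ge n^r\,2^{-r-1}.\tag{5}$$

Fix $\ell$. For $u\in\{1,2,3\}$, let $P_u$ be the number of distinct tuples obtained from $Y_\ell$ by deleting coordinate $u$. To bound $P_1$, fix $X_1$ and set

$$U'(\tau')=\sum_{i\in X_1}U_\ell(i,\tau')\qquad(\tau'\in[n]^{r-1}).$$

If $i\in X_1$ and $\sigma'\notin X_2\times\dots\times X_r$, then $(i,\sigma')$ is not pure. So every such $U'(\sigma')$ lies in the right side of (4). It follows that each tuple counted by $P_1$ satisfies (3) for the array $U'$. Lemma 1.3 gives $\|P_1\|_2\le4^{r-1}(d_\ell+1)$. By symmetry, the same holds for $P_2$ and $P_3$.

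The Loomis–Whitney inequality says that the squared size of a finite set of triples is at most the product of the sizes of its three two-coordinate projections. Apply it for each value of the coordinates $4,\dots,r$, and sum using Cauchy–Schwarz. Together with the arithmetic–geometric mean inequality, this gives

$$|Y_\ell|\le\sqrt{P_1P_2P_3}\le\tfrac13\big(P_1^{3/2}+P_2^{3/2}+P_3^{3/2}\big).$$

Since $\mathbb EP_u^{3/2}\le\|P_u\|_2^{3/2}$, we get

$$\mathbb E|Y_\ell|\le8^{r-1}(d_\ell+1)^{3/2}\le8^rd_\ell^{3/2}.$$

Combine this with (5), and subtract the constraints added in the dual case. □

**The lower bound.** Take $r=3$. For a colouring $x$, let $G_x$ join two nodes from different parts exactly when their colours differ. This graph is bipartite, and hence triangle-free. Let $s_x$ give weight 2 to the arcs of $D(G_x)$ and weight 1 to all other arcs.

A tree has $N$ arcs, so Lemma 1.1 gives $\mathrm{opt}(s_x)\le2N-1$. A pure triple contains three equally coloured pairs, and any other triple contains exactly one. Thus

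$$s_x(T_\tau)=\begin{cases}2N-3&\text{if $\tau$ is pure},\\2N-1&\text{otherwise}.\end{cases}\tag{6}$$

Lemma 1.4 now shows that the size is at least $n^3/8192-N^2=\Omega(N^3)$. If all widths are at most $d$, there must be $\Omega(N^3/d^{3/2})$ constraints.

**The upper bound.** Make each table entry in (1) a variable. Replace each recurrence by inequalities saying that its left side is at least each alternative on its right. Keep the base cases, and set $t=C^\to[0,N]$. By induction on span length, every solution dominates the true table, which is itself a solution. This is a dual decoder with $O(N^3)$ inequalities, and it settles the case of bounded $d$.

For larger $d$, cut the positions into blocks of length $b$. Group the inequalities by the blocks containing $i$, $k$ and $j$. Each of the $O(N^3/b^3)$ groups involves $O(b^2)$ variables, so it is one convex constraint of width $O(b^2)$. Choose $b=\Theta(\sqrt d)$ so that this width is at most $d$.

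For a primal decoder, take the linear programming dual of the ungrouped program, treating $s$ as data. It has a nonnegative variable for each inequality, linear equations indexed by table entries, and an objective $s\cdot\pi(z)$. Its value is $\mathrm{opt}(s)$ for all real $s$. So the polyhedron $\pi(Q)$ is the convex hull of the trees.

The contribution of one group to the equations and to $\pi$ is a vector with $O(b^2)$ coordinates, which ranges over a convex cone. Use these vectors as the variables, with one cone constraint per group. This proves Theorem 1. □

The same criterion applies to noncrossing graph decoding (Schluter, 2015; Kuhlmann and Jonsson, 2015). Call a family of noncrossing digraphs on $0,\dots,N$ *full* if it includes every noncrossing digraph that has only rightward arcs and contains the path $0\to1\to\dots\to N$. The noncrossing DAGs and the noncrossing digraphs are full, with or without a requirement of connectivity or of reachability from the root.

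**Corollary 1.1.** *For any full family, every convex decoder over $\{0,1,3\}$ has size $\Omega(N^3)$.*

*Proof.* Use the word

$$M_0\,a_1\cdots a_n\,M_1\,b_1\cdots b_n\,M_2\,c_1\cdots c_n\,M_3,$$

with $M_0$ at position $0$ and at most two padding words at the end. Each of the three regions has a left and a right marker. Give weight 3 to arcs from a left marker into its region, and from a region to its right marker. Give weight 1 to the rightward arcs representing edges of $G_x$. All other arcs have weight 0.

A triple $\tau$ selects one word in each region. Let $T_\tau$ consist of:

- the path $0\to1\to\dots\to N$;
- the three rightward arcs among the selected words;
- in each region, arcs from the left marker to all words up to and including the selected one;
- in each region, arcs to the right marker from the selected word and all later words.

This digraph is noncrossing. Its weight is $9(n+1)$ if $\tau$ is pure, and $9(n+1)+2$ otherwise.

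It remains to show that no noncrossing digraph weighs more than $9(n+1)+2$. In one region, let $p$ be the largest index receiving an arc from the left marker, or $0$ if there is none. Let $q$ be the smallest index sending an arc to the right marker, or $n+1$ if there is none. Since arcs do not cross, $p\le q$, and only indices in $[p,q]$ can meet arcs of weight 1. The region has at most $n+1-(q-p)$ arcs of weight 3.

Let $g$ be the sum of $q-p$ over the three regions. The arcs of weight 1 form a simple outerplanar graph on at most $g+3$ words, so there are at most $2g+3$ of them. The total weight is thus at most $9(n+1)+3-g$, which suffices if $g\ge1$. If $g=0$, there are at most two arcs of weight 1, because $G_x$ is triangle-free. Lemma 1.4 applies. □

In the *ancestor model of order $h$*, the structures are projective trees and the parts are the directed paths of at most $h$ arcs.

**Corollary 1.2.** *For fixed $h\ge2$, every convex decoder over $\{-1,0\}$ for the ancestor model of order $h$ has size $\Omega(N^{h+2})$.*

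For $h=2$, this matches the $O(N^4)$ grandchild dynamic program of Koo and Collins (2010).

*Proof.* In the word of Theorem 1, insert $h-1$ regions of $n$ words each between the $b$'s and the $c$'s. Choose $n=\Theta(N)$ and pad on the right. Allow the connectivity arcs and all arcs $a_i\to c_k$ and $b_j\to\bar a_i$. Also allow all arcs from each region after the $b$'s to the region immediately before it.

The proof of Lemma 1.1 carries over. In each new region, a word with a left dependent cannot be attached by (1d), so its head lies in the next region. Hence every projective tree of allowed arcs contains a path

$$a_i\to c_k\to w_1\to\dots\to w_{h-1}\to b_j\to\bar a_i,$$

with one word $w_t$ from each new region. Every such path extends by connectivity arcs to a projective tree $T_\tau$, exactly as before. Here $\tau\in[n]^{h+2}$ lists $i,j,k$ and then the indices of the $w_t$.

Write $w=(w_1,\dots,w_{h-1})$. The path has three subpaths of $h$ arcs: $(a_i,c_k,w)$, $(c_k,w,b_j)$ and $(w,b_j,\bar a_i)$. Given a colouring, assign weight $-1$ to the following parts, and weight 0 to all others:

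- every arc that is not allowed;
- each part $(a_i,c_k,w)$ in which some word of $w$ has colour $-1$;
- each part of the three types above in which all of $w$ has colour $+1$ and the two other words have equal colours.

Every tree has weight at most $-1$. The tree $T_\tau$ has weight $-3$ if $\tau$ is pure, and $-1$ otherwise. Apply Lemma 1.4 with $r=h+2$ and $|E|=O(N^{h+1})$. □

## 5 Lower Bounds for Approximate Decoding

A parser that outputs arc probabilities minimises a sum of nonnegative costs, the negative log-probabilities. For linear relaxations of this problem, the cubic bound survives any constant approximation factor. We use the framework of Braun et al. (2015), and a signed test function in the manner of Chan et al. (2016).

**Theorem 2.** *Let $\alpha\ge1$ and $n=\lfloor(N-1)/4\rfloor\ge2$. Let $Q$ be defined by linear equations and $m$ linear inequalities, and let an affine image $\pi(Q)$ contain the incidence vectors of all projective trees. Suppose that*

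$$\inf_{z\in Q}c\cdot\pi(z)\ge\frac1\alpha\min_Tc(T)\quad\text{for all }c\in\{0,1\}^E.$$

*Then $m+1\ge n^3/(13122\,\alpha^2)$.*

*Proof.* Use the weights of Theorem 1 and put $c_x=2-s_x$. For a pair $e$ of nodes from different parts, let $\chi_e(x)$ be the product of their colours. Let $S_\tau$ be the sum of $\chi_e$ over the three pairs in $\tau$. Every tree has cost at least 1, and (6) gives $c_x(T_\tau)=(3+S_\tau(x))/2$.

The function $c_x\cdot\pi(z)-1/\alpha$ is nonnegative on $Q$. By Farkas' lemma, it is a nonnegative combination on $Q$ of the constant 1 and the slacks of the $m$ inequalities. Evaluating at fixed preimages of the trees gives

$$\frac{3+S_\tau(x)}2-\frac1\alpha=\sum_{\ell=0}^m\lambda_\ell(x)\,\sigma_\ell(\tau),\qquad\lambda_\ell,\sigma_\ell\ge0.\tag{7}$$

Discard terms with $\sigma_\ell\equiv0$, and rescale so that $\max_\tau\sigma_\ell(\tau)=1$. The left side is at most 3, so $0\le\lambda_\ell\le3$.

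Let $\delta=1/(3\alpha)$ and $\Phi_\tau=(1-\delta)S_\tau-1$. For uniform $x$, we have $\mathbb ES_\tau=0$ and $\mathbb ES_\tau^2=3$. Multiply (7) by $\Phi_\tau$, take expectations, and sum over $\tau$. This gives

$$\frac{n^3}{2\alpha}\le\sum_\ell\sum_\tau\max\big(0,\mathbb E[\lambda_\ell\Phi_\tau]\big).\tag{8}$$

Fix $\lambda=\lambda_\ell$ with mean $\mu>0$; terms of mean zero contribute nothing. Put $\hat\lambda_e=\mathbb E[\lambda\chi_e]$ and $F=\sum_e\hat\lambda_e^2$. Bonami's lemma states that a polynomial $g$ of degree two in independent uniform signs has $\|g\|_4\le3\|g\|_2$ (O'Donnell, 2014, Chapter 9). With $g=\sum_e\hat\lambda_e\chi_e$, Hölder's inequality gives

$$F=\mathbb E[\lambda g]\le3\sqrt F\,\|\lambda\|_{4/3}.$$

Since $\mathbb E\lambda^{4/3}\le3^{1/3}\mu$, it follows that $F^2\le243\mu^3$.

Suppose $\mathbb E[\lambda\Phi_\tau]>0$. Let $e$ and $e'$ be the pairs in $\tau$ whose coefficients are largest and second largest in absolute value. Then $\mu/3<|\hat\lambda_e|\le\mu$, and

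$$\mathbb E[\lambda\Phi_\tau]\le2|\hat\lambda_{e'}|-\delta\mu\le\frac{\hat\lambda_{e'}^2}{\delta\mu}.$$

There are at most $9F/\mu^2$ choices of $e$, and $(e,e')$ determines $\tau$. The inner sum in (8) is therefore at most

$$\frac{9F^2}{\delta\mu^3}\le\frac{2187}\delta=6561\,\alpha.$$

Summing over at most $m+1$ values of $\ell$ proves the theorem. □

## 6 Lower Bounds for RNN Simulation

An *input-convex network of arity $k$* computes a sequence of units. Each unit applies an activation to at most $k$ arguments. The activation is any real-valued convex function that is nondecreasing in each argument. Each argument is an arbitrary affine function of $s$ plus a nonnegative combination of any number of earlier units. The output has the same form as an argument.

ReLU, softplus, maximum and log-sum-exp are all permitted activations. A $(\max,+)$ dynamic program, meaning a fixed circuit of additions and binary maxima, is such a network with one unit per maximum.

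**Theorem 3.** *An input-convex network of arity $k\ge1$ that outputs the weight of a projective MST for every $s\in[1,2]^E$ has $\Omega(N^3/k^{3/2})$ units.*

*Proof.* Introduce a variable $y_u$ for each unit $u$. Require $y_u$ to be at least the activation of its arguments, with earlier units replaced by their variables. The epigraph of the activation is convex, so this is a constraint of width at most $k+1$. Set $t$ equal to the output expression.

The true unit values form a solution. By monotonicity and induction, every solution has each $y_u$ at least its true value. So the least feasible $t$ is the network's output. The system is thus a dual decoder over $\{1,2\}$, and Theorem 1 applies. □

For $k=2$, the recurrences (1) attain this bound. Now consider an RNN

$$\mathbf h_t=g(\mathbf b+\mathbf W\mathbf h_{t-1}+\mathbf U\mathbf x_t)$$

with a fixed initial state and inputs affine in $s$. Suppose that $g$ is a convex nondecreasing function applied coordinatewise, and that $\mathbf W$ and the linear readout are nonnegative. Unrolling gives an input-convex network of arity one. For exact decoding, the hidden dimension times the number of steps must therefore be $\Omega(N^3)$.

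The decoding stage of Schluter's simulation keeps $O(N^2)$ values for $O(N)$ steps. It updates them by sums and binary maxima, and then expresses each maximum through ReLUs. Theorem 3 shows that no schedule of such updates can lower the order of this product. The theorem does not cover LSTMs or networks that subtract hidden values freely.

## 7 Sub-cubic Decoding by Unrestricted Algorithms

Following Alman and Vassilevska Williams (2026), Saha and Ye (2026, Theorem 1.3) show that the min-plus product of two $b\times b$ matrices with integer entries of magnitude $b^{O(1)}$ can be computed deterministically in $O(b^{2.9964})$ time. Negating the entries gives the same bound for max-plus products.

We combine this with Valiant's (1975) parsing method, in the recursive form of Okhotin (2014). The use of that method for weighted parsing is known (Akutsu, 1999).

**Theorem 4.** *For integer arc weights of magnitude $N^{O(1)}$, with missing arcs allowed, a projective MST can be found, or shown not to exist, in deterministic $O(N^{2.9964})$ time on a word RAM.*

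*Proof.* Give missing arcs a sufficiently negative weight of polynomial magnitude. Pad the number of positions to a power of two, which does not affect $C^\to[0,N]$.

Let cell $(i,j)$ store its four entries from (1) and a copy of $C^\leftarrow[i+1,j]$. The cell can be finished in constant time from cell $(i+1,j)$ and three maxima of the form $\max_{i<k<j}(A[i,k]+B[k,j])$, where $A$ and $B$ are stored tables. We keep a running value for each of these maxima.

Let $P<R$ be disjoint intervals of the same length $b$. The procedure $\mathrm{Fill}(P,R)$ finishes the cells in $P\times R$ under two assumptions:

- all other cells within $[\min P,\max R]$ are finished;
- the running values on $P\times R$ account for every $k$ strictly between $P$ and $R$.

If $b=1$, it finishes the cell. Otherwise it splits the intervals into halves $P_1<P_2$ and $R_1<R_2$. It then recurses on $(P_2,R_1)$, $(P_1,R_1)$, $(P_2,R_2)$ and $(P_1,R_2)$, in that order.

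Before each call involving $P_1$, it accounts for all $k\in P_2$. Before each call involving $R_2$, it accounts for all $k\in R_1$. These updates are max-plus products of finished blocks, and they establish the assumptions for the call. To fill the whole table, recursively fill its two halves and then call Fill on them.

For each power of two $b$, there are $O(N^2/b^2)$ products of order $b$. For $b<\sqrt N$, compute them directly, at total cost $O(N^{2.5})$. For larger $b$, the entries have magnitude $b^{O(1)}$, so the cost is $O(N^2b^{0.9964})$. These costs sum to $O(N^{2.9964})$. Backtracking visits $O(N)$ entries and takes $O(N^2)$ time. The resulting tree uses a missing arc only if every projective tree does. □

Theorem 4 covers the instances in Schluter's reduction. For these weights, her implication can therefore hold only if ETH is false.

## 8 Concluding Remarks

We have proved, without any complexity hypothesis, that exact convex decoding of projective trees requires cubic size, and we have determined the trade-off between the number and the width of the constraints. The method also gives lower bounds for noncrossing graphs, ancestor models and input-convex networks. For linear relaxations of minimum-cost decoding, the cubic bound holds for every constant approximation factor.

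These are bounds on a class of decoders. Unrestricted algorithms are polynomially faster on polynomially bounded integer weights, and their optimal exponent remains open.
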